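\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\cov}{\mathbf{Cov}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dkl}{d_{\mathrm{KL}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\VSTAT}{\mathrm{VSTAT}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
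\newcommand{\Lp}[2]{\left\|#1\right\|_{L^{#2}}}

\title{Outlier-Robust Learning Under Dobrushin's Condition:\\
A Tight Quartic Barrier for Higher-Order Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Kane, Stewart and Sun showed that an Ising model on $d$ variables that satisfies Dobrushin's condition can be learned in polynomial time from $\wt O(d^2)$ samples, a constant fraction of which are outliers. We determine how far this result extends to interactions of any fixed order $t$. If we drop either the outliers or the bound on the running time, then $\wt O(d^2)$ samples still suffice for every $t$. We prove that, with outliers, every efficient Statistical Query algorithm needs $\wt\Omega(d^{\min\{t,4\}})$ samples, even to reach total variation error $1/3$. This bound is tight: we give a polynomial-time algorithm with error $O(\eps\log^{t/2}(1/\eps))$ at contamination rate $\eps$, whose sample size matches the lower bound in the dimension, in $\eps$ and in the interaction strength, up to logarithmic factors.
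\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background and Motivation}

A Markov random field specifies a distribution on many variables through interactions that involve a few of them at a time. This paper asks how much data an efficient algorithm needs in order to learn such a distribution when the interactions are weak and some of the data is corrupted.

\begin{definition}[Markov Random Field]\label{def:mrf}
For $S\subseteq[d]$, write $x_S=\prod_{i\in S}x_i$. A vector $\theta=(\theta_S)_{1\le|S|\le t}$ defines the polynomial $f_\theta(x)=\sum_S\theta_Sx_S$ and the \emph{order-$t$ Markov random field} $P_\theta(x)\propto\exp(f_\theta(x))$ on $\{\pm1\}^d$. Its \emph{width} is $\max_i\sum_{S\ni i}|\theta_S|$, and $\Omega_t(M)$ is the set of all $\theta$ of width at most $M$. The class $\Omega_t(M)$ satisfies \emph{Dobrushin's condition} if $(t-1)M\le1-\eta$ for a constant $\eta>0$.
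\end{definition}

\noindent Ising models are the case $t=2$. We use the same model of outliers as~\cite{DKSS21}.

\begin{definition}[Robust Learning]\label{def:adv}
An \emph{$\eps$-corruption} of $P$ is any distribution $F$ with $\dtv(F,P)\le\eps$, and independent draws from $F$ are called \emph{$\eps$-corrupted samples}. An algorithm \emph{$\eps$-robustly learns $\Omega_t(M)$ to error $\delta$} if, for every $\theta^*\in\Omega_t(M)$ and given access to any $\eps$-corruption of $P_{\theta^*}$, it outputs with probability at least $99/100$ a distribution $H$ such that $\dtv(H,P_{\theta^*})\le\delta$.
\end{definition}

Diakonikolas, Kane, Stewart and Sun~\cite{DKSS21} gave a polynomial-time algorithm that robustly learns zero-field Ising models under Dobrushin's condition to error $O(\eps\log(1/\eps))$. It uses $\wt O(d^2/\eps^2)$ samples. Up to logarithms, this is what learning an Ising model to error $\eps$ requires with clean data and unlimited time~\cite{DMR20}. For pairwise interactions, then, asking for robustness and efficiency together costs almost no additional data. We ask whether Dobrushin's condition guarantees this for interactions of higher order.

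The closest earlier lower bound is due to Diakonikolas, Kane and Sun~\cite{DKS22}, who showed that efficient Statistical Query (SQ) algorithms cannot improve the error of~\cite{DKSS21} to $o(\eps\log(1/\eps))$. Their result does not address the sample size at errors that are attainable. Prasad et al.~\cite{PSBR20} studied the sample complexity of robust parameter estimation for Ising models without restricting the running time. For clean data, order-$t$ fields of bounded width can be learned in time $d^{O(t)}$, and noisy parities suggest that this much time is needed~\cite{KM17}. For fixed $t$ this is polynomial, so it gives no obstruction here. Recent work on clean data has produced efficient total variation learners for broad classes of Ising models~\cite{DKY25}, as well as hardness of learning to sample outside the high-temperature regime~\cite{RV26}.

The phenomenon that we exploit was discovered in robust estimation of a $k$-sparse Gaussian mean. There, about $k$ samples suffice statistically and about $k^2$ suffice in polynomial time~\cite{BDLS17}. The gap is supported by an SQ lower bound~\cite{DKS17} and by a reduction from a variant of planted clique~\cite{BB20}. These lower bounds use dimension at least $k^2$, so they never exceed the dimension of a sample. As far as we know, no lower bound above $d^2$ was known for robust learning to constant error under Dobrushin's condition, for any fixed $t$.

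\subsection{Our Contributions}

We begin with a baseline that follows from standard arguments. A field of order $t$ has $\Theta(d^t)$ parameters, but quadratically many samples are enough to learn it.

\begin{proposition}[Quadratic Baselines]\label{prop:base}
Fix $t\ge2$, and let $M\ge1/d$ and $0<\eps<1/2$. For some $N=O((Md)^2\log(d)/\eps^4)$, the following hold.
\begin{enumerate}
\item An estimator with unbounded running time $\eps$-robustly learns $\Omega_t(M)$ to error $5\eps$ from $N$ samples.
\item Under Dobrushin's condition, a polynomial-time algorithm learns $\Omega_t(M)$ to error $2\eps$ from $N$ uncorrupted samples.
\end{enumerate}
\end{proposition}

Our main result says that SQ algorithms cannot combine these two guarantees once $t\ge3$. We use the oracle of~\cite{FGR17}, whose accuracy is that of an average of $N$ samples.

\begin{definition}[SQ Algorithm]
Given a query $\phi:\{\pm1\}^d\to[0,1]$ with mean $q$ under the input distribution, the oracle $\VSTAT(N)$ returns an arbitrary number within $\max\{1/N,\sqrt{q(1-q)/N}\}$ of $q$. An \emph{SQ algorithm with sample size $N$} sees its input only through adaptive calls to this oracle.
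\end{definition}

\begin{theorem}[SQ Lower Bound]\label{thm:lower}
For each $t\ge2$ there is $c>0$ such that the following holds for all sufficiently large $d$. Let $\log(d)/\sqrt d\le M\le1$ and $d^{-1/20}\le\eps\le\delta\le1/3$, and put
\[
N_0=\frac{\eps^2}{\delta^4}\,\min\left\{d^{\,t},\ \left(\frac{Md}{\delta}\right)^4\right\}.
\]
Let $\ell$ be an even integer with $2\le\ell\le d^{1/10}$. Every SQ algorithm with sample size $N\le cN_0/\ell^4$ that $\eps$-robustly learns $\Omega_t(M)$ to error $\delta$ makes more than $2^\ell$ queries.
\end{theorem}

\noindent Saving a factor $d^{\Omega(1)}$ over $N_0$ therefore takes $2^{d^{\Omega(1)}}$ queries. The learner may output any distribution, and the width may be an arbitrarily small constant. The same instances also defeat low-degree polynomial tests (Appendix~\ref{app:ld}). Both statements concern restricted models of computation; we do not give a reduction from a complexity assumption.

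The exponent in Theorem~\ref{thm:lower} stops growing at $t=4$. Our second result shows that this is the true behavior of the problem.

\begin{theorem}[Matching Algorithm]\label{thm:upper}
Fix $t\ge2$ and $\eta>0$. There is $\eps_0>0$ such that the following holds whenever $0<\eps<\eps_0$ and $1/d\le M\le(1-\eta)/(t-1)$. For some
\[
N=\wt O\left(\min\left\{\frac{d^{\,t}}{\eps^2},\ \frac{(Md)^4}{\eps^6}\right\}\right),
\]
an algorithm running in time $\poly(d^t,1/\eps)$ uses $N$ samples to $\eps$-robustly learn $\Omega_t(M)$ to error $O(\eps\log^{t/2}(1/\eps))$. Its output is $P_{\wh\theta}$ for some $\wh\theta\in\Omega_t(M)$.
\end{theorem}

\noindent For $t=2$ and constant $M$, this recovers the total variation error and the sample size of~\cite{DKSS21}. Now apply Theorem~\ref{thm:lower} with $\delta$ equal to the error of Theorem~\ref{thm:upper} and $\ell\approx\log^2d$. The two sample sizes agree up to polylogarithmic factors throughout the common range of $d$, $M$ and $\eps$. When $M$ and $\eps$ are small constants, we obtain the following table, in which logarithms are omitted.

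\begin{center}
\begin{tabular}{lccc}
\hline
 & $t=2$ & $t=3$ & $t\ge4$\\ \hline
Clean data, polynomial time (upper bound) & $d^2$ & $d^2$ & $d^2$\\
Outliers, unbounded time (upper bound) & $d^2$ & $d^2$ & $d^2$\\
Outliers, polynomial time (upper bound and SQ lower bound) & $d^2$ & $d^3$ & $d^4$\\ \hline
\end{tabular}
\end{center}

\subsection{Overview of Techniques}

Take $M$, $\eps$ and $\delta$ to be constants. A field with $k$ random interactions of size $1/\sqrt k$ lies at constant distance from the uniform distribution, and its width is about $\sqrt k/d$. Dobrushin's condition thus allows $k$ to be as large as $d^2$. The vector of means of the monomials is then essentially $k$-sparse. Following~\cite{DKS17}, we let the adversary cancel these means with a small mass of outliers that is biased strongly in the opposite direction. If the monomials were independent Gaussians, this would give a lower bound of $k^2=d^4$.

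However, all $d^t$ monomials are functions of the same $d$ bits. Whenever several of them multiply to $1$, the relation contributes to the correlation between two instances, and an algorithm could try to exploit such relations. The main step of our proof bounds the high moments of their total contribution. We give every interaction exactly one variable from a distinguished block. This makes the field close to a distribution under which that block has conditionally independent coordinates. The correlation then becomes a sum of elementary symmetric polynomials. We bound the terms of low degree by counting even covers in a random hypergraph, and the remaining terms by conditional independence. The result is a correlation of order $k^{-2}+d^{-t}$, which explains both regimes of Theorem~\ref{thm:lower}.

Our algorithm keeps the outer loop of~\cite{DKSS21}, which alternates between robust mean estimation, maximum likelihood, and computing the covariance of the fitted model. Two changes are needed. First, for $t>4$ there are fewer samples than sufficient statistics, so we only control directions of bounded $\ell_1$-norm. We do this with a semidefinite relaxation like the one in~\cite{BDLS17}. Second, the analysis of~\cite{DKSS21} requires a covariance comparable to the identity, and this fails for $t\ge3$ even without external field. For instance, if each pair $(x_{2j},x_{2j+1})$ has a constant positive coupling, then $d^{-1/2}x_1\sum_jx_{2j}x_{2j+1}$ has variance $\Omega(d)$. We show that the variance of a polynomial of degree $r$ is determined, up to constants, by the moments of degree less than $r$. This lets the algorithm learn the appropriate norm one degree at a time.

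\subsection{Organization}
Section~\ref{sec:prelims} collects the known results that we use. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Section~\ref{sec:var} proves the variance estimates, and Section~\ref{sec:upper} uses them to prove Theorem~\ref{thm:upper}. Proposition~\ref{prop:base} is proved in Appendix~\ref{app:base}.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation}
Implied constants may depend on $t$, and on $\eta$ when Dobrushin's condition is assumed. The notation $\wt O$ hides powers of $\log(d/\eps)$. We write $U$ for the uniform distribution on $\{\pm1\}^d$ and $Z(\theta)=\E_U[e^{f_\theta}]$. The sufficient statistics are $T(x)=(x_S)_{1\le|S|\le t}\in\R^D$, where $D\le d^t$. For a vector or matrix, $\|\cdot\|_1$ is the sum of the absolute values of all entries. We put $R=Md$, so that $\|\theta\|_1\le R$ on $\Omega_t(M)$. For matrices, $\|\cdot\|_2$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the trace inner product. For a random variable, $\Lp{X}{p}=(\E|X|^p)^{1/p}$. Functions on the cube are identified with multilinear polynomials, $\partial_i$ is the partial derivative in $x_i$, and $\partial_S=\prod_{i\in S}\partial_i$.

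\paragraph{Probabilistic Inequalities}

\begin{fact}[Bonami's inequality; see~\cite{OD14}]\label{fact:bonami}
If $g$ is a polynomial of degree at most $j$ in independent uniform signs, then $\Lp gp\le p^{j/2}\Lp g2$ for all $p\ge2$.
\end{fact}

For i.i.d.\ $X_1,\dots,X_N$, independent uniform signs $\sigma_i$, and a class of functions $\mathcal F$, let $\mathcal R_N(\mathcal F)=\E\sup_{q\in\mathcal F}|\frac1N\sum_i\sigma_iq(X_i)|$.

\begin{fact}[Symmetrization and contraction; see~\cite{LT91}]\label{fact:rad}
If $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$, then
$\E\sup_{q\in\mathcal F}|\frac1N\sum_i\varphi(q(X_i))-\E\varphi(q(X_1))|\le4\mathcal R_N(\mathcal F)$.
If $\mathcal F$ consists of linear combinations of $m$ fixed functions bounded by $1$, with coefficient vectors of $\ell_1$-norm at most $b$, then $\mathcal R_N(\mathcal F)\le b\sqrt{2\log(2m)/N}$.
\end{fact}

\begin{fact}[\cite{Tro16}]\label{fact:matrix}
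Independent, symmetric, mean-zero random $D\times D$ matrices $V_i$ satisfy
\[
\E\Big\|\sum_iV_i\Big\|_2=O\Big(\sqrt{\log(2D)}\,\Big\|\sum_i\E V_i^2\Big\|_2^{1/2}+\log(2D)\big(\E\max_i\|V_i\|_2^2\big)^{1/2}\Big).
\]
\end{fact}

\paragraph{Consequences of Dobrushin's Condition}
Let $\theta\in\Omega_t(M)$ with $(t-1)M\le1-\eta$. Under $P_\theta$, the conditional mean of $x_i$ given the other variables is $\tanh(\partial_if_\theta)$, and $|\partial_if_\theta|\le1$. The influence of $j$ on $i\ne j$ is therefore at most $B_{ij}=\sum_{S\ni i,j}|\theta_S|$. With $B_{ii}=0$, the matrix $B$ is symmetric and its row sums are at most $1-\eta$. Hence $\|B\|_2\le1-\eta$. Also, every single-site conditional probability is at least $1/(1+e^2)$. These are the hypotheses of the next two facts.

\begin{fact}[\cite{GSS19,SS20}]\label{fact:lsi}
Under such a $P_\theta$, for every function $g$ and every $p\ge2$,
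\[
\Lp{g-\E g}{p}\le O(\sqrt p)\,\Big\|\Big(\sum_i(\partial_ig)^2\Big)^{1/2}\Big\|_{L^p}.
\]
\end{fact}

\begin{fact}[Path coupling; see~\cite{LP17}]\label{fact:glauber}
The Glauber dynamics for such a $P_\theta$ comes within total variation distance $\zeta$ of $P_\theta$ in $O(d\log(d/\zeta))$ steps.
\end{fact}

\paragraph{Maximum Likelihood Estimation}
For $m\in[-1,1]^D$, let $\mathrm{MLE}(m)$ denote any point of $\Omega_t(M)$ that maximizes $\langle\theta,m\rangle-\log Z(\theta)$ up to additive error $\eps^2$. This objective is concave, its gradient is $m-\E_{P_\theta}T$, and projection onto $\Omega_t(M)$ is a convex quadratic program. Under Dobrushin's condition, projected gradient ascent with gradients estimated by Fact~\ref{fact:glauber} thus computes $\mathrm{MLE}(m)$ with probability $1-\zeta$ in time $\poly(D,1/\eps,1/\zeta)$. Comparing the objective at $\wh\theta=\mathrm{MLE}(m)$ with its value at any $\theta^*\in\Omega_t(M)$ gives
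\begin{equation}\label{eq:mle}
\dkl(P_{\theta^*},P_{\wh\theta})=\log\frac{Z(\wh\theta)}{Z(\theta^*)}-\langle\wh\theta-\theta^*,\E_{P_{\theta^*}}T\rangle\le\langle\wh\theta-\theta^*,\,m-\E_{P_{\theta^*}}T\rangle+\eps^2 .
\end{equation}

\section{The Statistical Query Lower Bound}\label{sec:lower}

Section~\ref{ssec:instances} constructs a random instance, states three lemmas about it, and deduces Theorem~\ref{thm:lower}. The lemmas are proved in Sections~\ref{ssec:valid} and~\ref{ssec:corr}. The parameters are as in Theorem~\ref{thm:lower}, and $d$ is large.

\subsection{The Hard Instances}\label{ssec:instances}

Let $n=\lfloor d/t\rfloor$, and choose $t$ disjoint blocks of $n$ variables. Any remaining variables are uniform and independent in all our distributions, so we ignore them. Write $x=(y,u)$, where $y\in\{\pm1\}^n$ is the first block. A \emph{candidate} is a set with exactly one variable from each block. Put
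\[
a=6\delta,\quad \kappa=\frac\eps2,\quad k=\min\Big\{\Big(\frac{Mn}{2a}\Big)^2,n^t\Big\},\quad \Delta=\frac kn,\quad p=\frac k{n^t},\quad \lambda=\frac a{\sqrt k}.
\]
These choices ensure that $a\le2$, $\Delta=\Omega(\log^2d)$ and $2\Delta\lambda\le M$.

To draw $\theta$, we make each candidate $S$ \emph{present} independently with probability $p$. If $S$ is present, then $\theta_S$ is $\lambda$ times an independent uniform sign. All other coefficients are zero. We can then write
\[
f_\theta(y,u)=\sum_{i=1}^ny_ih_i(u),\qquad\text{and we set}\qquad \bar h_i(u)=h_i(u)\,\mathbb I[|h_i(u)|\le\kappa].
\]
For $|s|\le1/\kappa$, let $Q^s_\theta$ be the distribution whose density with respect to $U$ is $\prod_i(1+s\,y_i\bar h_i(u))$. Under $Q_\theta^s$, the vector $u$ is uniform, and given $u$ the $y_i$ are independent with means $s\bar h_i(u)$. The distribution shown to the algorithm is
\[
F_\theta=(1-\kappa)\,Q^1_\theta+\kappa\,Q_\theta^{-(1-\kappa)/\kappa}.
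\]

Call $\theta$ \emph{good} if each variable lies in at most $2\Delta$ present sets and $\dtv(P_\theta,Q^1_\theta)\le\eps/2$. A good $\theta$ belongs to $\Omega_t(M)$, and $F_\theta$ is then an $\eps$-corruption of $P_\theta$. Our first lemma says that the instance is good with high probability.

\begin{lemma}\label{lem:good}
We have $\E_\theta[\dtv(P_\theta,Q^1_\theta)]=O(n^{-1/2})$, and $\theta$ is good with probability $1-o(\delta)$.
\end{lemma}

The second says that a hypothesis chosen without knowledge of $\theta$ often fails.

\begin{lemma}\label{lem:far}
For every fixed distribution $H$, we have $\Pr_\theta[\theta\text{ is good and }\dtv(H,P_\theta)>\delta]\ge1/14$.
\end{lemma}

The third is the main estimate. Let $L_\theta=dF_\theta/dU-1$. For an independent copy $\theta'$ of $\theta$, define the random variable $\chi=\E_U[L_\theta L_{\theta'}]$.

\begin{lemma}[Correlation Bound]\label{lem:corr}
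For even $\ell$ with $2\le\ell\le d^{1/10}$, we have $\Lp\chi\ell=O(\ell^4/N_0)$.
\end{lemma}

The passage from moments of $\chi$ to SQ lower bounds is known~\cite{FGR17,BBH21}. We give the short argument in the form that we need.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:corr}, we can choose $c$ so that $N\Lp\chi\ell\le1/200$. Fix a query $\phi$, and let $q_0=\E_U\phi$, $q_\theta=\E_{F_\theta}\phi$ and $z=|q_\theta-q_0|$. Put $v=q_0(1-q_0)$, so that $\var_U[\phi]\le v$. Cauchy--Schwarz in $L^2(U^{\otimes\ell})$ gives
\[
\E_\theta[z^\ell]=\big\langle(\phi-q_0)^{\otimes\ell},\,\E_\theta L_\theta^{\otimes\ell}\big\rangle\le v^{\ell/2}\,(\E\chi^\ell)^{1/2}.
\]
By Markov's inequality, $z^2\le v/(2N)$ except with probability $(2N\Lp\chi\ell)^{\ell/2}\le10^{-\ell}$. Since $v\le q_\theta(1-q_\theta)+z$, this event implies $z^2\le\max\{q_\theta(1-q_\theta),z\}/N$. In that case $q_0$ is a legal answer of $\VSTAT(N)$ on input $F_\theta$.

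Now take an algorithm that makes at most $2^\ell$ queries. Fix its random bits and answer every query by its mean under $U$. The queries and the output $H$ then do not depend on $\theta$. All the answers are legal for $F_\theta$ except with probability $2^\ell10^{-\ell}\le1/25$. By Lemma~\ref{lem:far}, with probability at least $1/14-1/25>1/100$, the parameter $\theta$ is good, the answers are legal, and the error exceeds $\delta$. Averaging over the random bits, we find a good $\theta$ and a legal oracle on which the algorithm fails with probability greater than $1/100$.
\end{proof}

\subsection{Validity and Separation of the Instances}\label{ssec:valid}

For fixed $u$, the variables $h_1(u),\dots,h_n(u)$ are i.i.d.\ and symmetric as functions of $\theta$. They have variance $\Delta\lambda^2=a^2/n$, and their law does not depend on $u$.

\begin{claim}\label{clm:h}
For fixed $u$ and even $r\ge2$, we have $\Lp{h_i(u)}r^2\le2a^2r^2/n$. Moreover, $\Pr_\theta[\bar h_i(u)\ne h_i(u)]\le\exp(-n^{1/4})$.
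\end{claim}

\begin{proof}
The number $b$ of present sets that contain $y_i$ is binomial with mean $\Delta$. It satisfies $\E[b^{m+1}]\le(\Delta+m)\E[b^m]$, and so $\Lp br\le\Delta+r$. Applying Fact~\ref{fact:bonami} to the signs gives $\Lp{h_i(u)}r^2\le\lambda^2r(\Delta+r)\le2a^2r^2/n$. Next, let $r$ be the least even integer above $n^{1/4}$. Then $\Lp{h_i(u)}r/\kappa=O(n^{-1/4+1/20})\le1/e$, and Markov's inequality gives the second statement.
\end{proof}

\noindent By Cauchy--Schwarz, the claim also gives
\begin{equation}\label{eq:trunc}
\E_\theta[\bar h_i(u)^2]=(1-n^{-\omega(1)})\,a^2/n .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Write $Q=Q_\theta^1$. We have
\[
\dkl(Q,P_\theta)=\dkl(Q,U)-\E_Q[f_\theta]+\log Z(\theta).
\]
The divergence of a sign with mean $h$ from a uniform sign is $\sum_{m\ge1}\frac{h^{2m}}{2m(2m-1)}\le\min\{h^2,\,h^2/2+h^4\}$. Also, $\E_Q[f_\theta]=\sum_i\E_u[\bar h_i^2]$. Therefore
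\[
\dkl(Q,P_\theta)\le\log Z(\theta)-\frac12\sum_i\E_u[\bar h_i^2]+\sum_i\E_u[h_i^4].
\]
By Jensen's inequality and the independence of the coefficients,
\[
\E_\theta\log Z(\theta)\le\log\E_\theta Z(\theta)=n^t\log\big(1+p(\cosh\lambda-1)\big)\le a^2/2+O(1/k).
\]
Together with~\eqref{eq:trunc}, Claim~\ref{clm:h} and $k\ge n$, this yields $\E_\theta[\dkl(Q,P_\theta)]=O(1/n)$. Pinsker's inequality gives the first statement.

It follows that $\dtv(P_\theta,Q)>\eps/2$ with probability $O(n^{-1/2}/\eps)=o(\delta)$. Each variable lies in a binomial number of present sets with mean $\Delta$. By the Chernoff bound, one of these numbers exceeds $2\Delta$ with probability at most $de^{-\Delta/3}=o(\delta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:far}]
Let $A_\theta=\{x:f_\theta(x)>a^2/2\}$, and let $\Phi$ be the standard normal distribution function. For fixed $x$, the value $f_\theta(x)$ is a sum of $n$ i.i.d.\ terms $y_ih_i(u)$. They have mean zero, variance $a^2/n$, and third absolute moment $O((a^2/n)^{3/2})$. The Berry--Esseen theorem, averaged over $x\sim H$, gives
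\[
\E_\theta[H(A_\theta)]=\Phi(-a/2)\pm O(n^{-1/2}).
\]
Next, draw $\theta$ and then $x\sim Q^1_\theta$. Here $u$ is independent of $\theta$. Given $u$, the terms $y_ih_i(u)$ are again i.i.d., with the same absolute moments as before, and their mean is now~\eqref{eq:trunc}. Their sum has mean $(1-n^{-\omega(1)})a^2$ and variance $(1-O(1/n))a^2$. Hence $\E_\theta[Q^1_\theta(A_\theta)]=\Phi(a/2)\pm O(n^{-1/2})$.

By concavity, $\Phi(z)-\Phi(-z)\ge2z/3$ on $[0,1]$. Taking $z=a/2=3\delta$ and using Lemma~\ref{lem:good}, we obtain
\begin{equation}\label{eq:avg}
\E_\theta[\dtv(H,P_\theta)]\ge2\delta-o(\delta).
\end{equation}

For good $\theta$ we have $\dkl(Q_\theta^1,U)\le\sum_i\E_u[h_i^2]=\|\theta\|_2^2\le2a^2$, and so $\dtv(P_\theta,U)\le a+\eps/2\le6.5\delta$. Any two good models are thus within distance $13\delta$. If $H$ is farther than $\delta$ from every good model, then Lemma~\ref{lem:good} finishes the proof. Otherwise $H$ is within $14\delta$ of every good model. Writing $\pi$ for the probability in the statement, we get $\E_\theta[\dtv(H,P_\theta)]\le\delta+13\delta\pi+o(\delta)$. Comparison with~\eqref{eq:avg} shows that $\pi\ge1/13-o(1)$.
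\end{proof}

\subsection{Bounding the Correlations}\label{ssec:corr}

Let $h_i'$ and $\bar h'_i$ be the functions associated with $\theta'$, and let $e_j$ be the $j$th elementary symmetric polynomial in $n$ variables. Define
\[
W_j=\E_u\big[e_j(h_1h_1',\dots,h_nh_n')\big],\qquad \bar W_j=\E_u\big[e_j(\bar h_1\bar h_1',\dots,\bar h_n\bar h_n')\big].
\]
We will see that $\chi$ is a linear combination of the $\bar W_j$. The next lemma accounts for the multiplicative relations among a bounded number of monomials.

\begin{lemma}\label{lem:cover}
For each fixed $j$ and every even $\ell\ge2$,
\[
\Lp{W_j}\ell\le C_{j,t}\,\big(a^2\ell^2(k^{-1}+n^{-t/2})\big)^j .
\]
\end{lemma}

\begin{proof}
Call a tuple of candidates $(S_1,\dots,S_j,S'_1,\dots,S'_j)$ an \emph{even cover} if it has two properties. First, $S_m$ and $S_m'$ contain the same variable $y_{i_m}$, where $i_1<\dots<i_j$. Second, every variable lies in an even number of the $2j$ sets. Expanding $W_j$ and averaging over $u$ gives
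\[
W_j=\sum_{\text{even covers}}\ \prod_{m=1}^j\theta_{S_m}\theta'_{S'_m}.
\]
Each term is a product of $2j$ distinct coordinates of $(\theta,\theta')$, and different covers give different products. Let $Y$ count the covers for which all these coordinates are nonzero. Given the supports of $\theta$ and $\theta'$, the variable $W_j$ is a polynomial of degree $2j$ in uniform signs, with second moment $\lambda^{4j}Y$. By Fact~\ref{fact:bonami},
\begin{equation}\label{eq:WY}
\Lp{W_j}\ell\le(\ell\lambda^2)^j\,\Lp Y\ell^{1/2}.
\end{equation}

Suppose that the sets in $r$ of the $2j$ positions are prescribed. We count the ways to complete them to an even cover. In each block, the $2j$ chosen variables can be split into $j$ pairs of equal variables, and there are at most $(2j)^j$ pairings of the positions. Given the pairing, a pair with a prescribed position is determined. At most $(2j-r)/2$ pairs have no prescribed position, and each of them has $n$ choices. Over all $t$ blocks, the number of completions is therefore at most $(2j)^{jt}n^{t(2j-r)/2}$.

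Now let $V$ be any set of at most $2j\ell$ coordinates of $(\theta,\theta')$ indexed by candidates. Grouping the covers by their positions that fall in $V$, we get
\begin{align*}
\E[Y\mid\text{all coordinates in $V$ are nonzero}]
&\le(2j)^{jt}\sum_{r=0}^{2j}\binom{2j}r(2j\ell)^r(pn^{t/2})^{2j-r}\\
&=(2j)^{jt}(2j\ell+pn^{t/2})^{2j}.
\end{align*}
Call this bound $\Gamma$. Expanding $Y^m$ as a sum over $m$-tuples of covers shows that $\E[Y^{m+1}]\le\Gamma\,\E[Y^m]$ for $m<\ell$. Hence $\Lp Y\ell\le\Gamma$. To finish, substitute this in~\eqref{eq:WY}, and use $\lambda^2=a^2/k$ and $\lambda^2pn^{t/2}=a^2n^{-t/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
Let $s$ equal $1$ with probability $1-\kappa$ and $-(1-\kappa)/\kappa$ otherwise, so that $F_\theta=\E_s[Q^s_\theta]$. Put $m_j=\E[s^j]$. Then $m_1=0$. Since $m_2\le1/\kappa$ and $|s|\le1/\kappa$, we also have $|m_j|\le\kappa^{1-j}$ for $j\ge2$. Let $s'$ be an independent copy of $s$. Averaging over $y$ gives
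\begin{equation}\label{eq:chi}
\chi=\E_{s,s',u}\prod_{i=1}^n\big(1+ss'\bar h_i\bar h_i'\big)-1=\sum_{j=2}^nm_j^2\,\bar W_j .
\end{equation}

\emph{Terms with $j\ge50$.} Fix $u$ and $r\in\{\ell,2\ell\}$. Let $X=(X_1,\dots,X_n)$ be either $(h_ih_i')_i$ or $(\bar h_i\bar h_i')_i$. Its coordinates are independent and symmetric, and $\Lp{X_i}r\le2a^2r^2/n$ by Claim~\ref{clm:h}. We apply Fact~\ref{fact:bonami} to their signs, and then Minkowski's inequality in $L^{r/2}$:
\begin{equation}\label{eq:ej}
\Lp{e_j(X)}r\le r^{j/2}\Big(\sum_{|I|=j}\prod_{i\in I}\Lp{X_i}r^2\Big)^{1/2}\le\Big(\frac{2a^2r^{5/2}}{\sqrt n}\Big)^j\le\big(\kappa^2n^{-1/10}\big)^j .
\end{equation}
The last step uses $r^{5/2}=O(n^{1/4})$ and $\kappa^{-2}=O(n^{1/10})$. Averaging over $u$ shows that $m_j^2\Lp{\bar W_j}\ell\le n^{-j/10}$. The terms with $j\ge50$ therefore contribute $O(n^{-5})$ to $\Lp\chi\ell$.

\emph{Terms with $2\le j<50$.} For fixed $u$, the integrands that define $W_j$ and $\bar W_j$ agree except with probability $2n\exp(-n^{1/4})$. By Cauchy--Schwarz and~\eqref{eq:ej} with $r=2\ell$,
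\[
m_j^2\Lp{W_j-\bar W_j}\ell\le2\big(2n\exp(-n^{1/4})\big)^{1/(2\ell)}=n^{-\omega(1)}.
\]
Put $\beta=a^2\ell^2\kappa^{-2}(k^{-1}+n^{-t/2})$. Since $k\ge n$ and $t\ge2$, we have $\beta\le1$. Lemma~\ref{lem:cover} then gives $m_j^2\Lp{W_j}\ell=O(\kappa^2\beta^j)=O(\kappa^2\beta^2)$.

Adding the two ranges in~\eqref{eq:chi}, we conclude that
\[
\Lp\chi\ell=O\Big(\frac{\ell^4a^4}{\kappa^2}\big(k^{-2}+n^{-t}\big)+n^{-5}\Big).
\]
The first term is $O(\ell^4/N_0)$ by our choice of parameters. So is the second, because $N_0\le d^4\eps^{-6}\le d^{4.3}$.
\end{proof}

\section{Variances of Polynomials Under Dobrushin's Condition}\label{sec:var}

The algorithm needs to know the scale of each polynomial before it can estimate its mean. The following theorem provides this scale. Upper bounds in terms of expected derivatives are known from~\cite{GSS19,AKPS19}. The lower bound in the first item is an analogue, for every degree and order, of the quadratic variance bounds in~\cite[Theorems 4.2 and 5.2]{DKSS21}. Those are proved by decoupling, whereas we use summation by parts.

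\begin{theorem}\label{thm:var}
There is a constant $K=K(t,\eta)\ge1$ with the following property. Let $\theta\in\Omega_t(M)$ with $(t-1)M\le1-\eta$. Under $P_\theta$, every polynomial $g$ of degree at most $t$ satisfies:
\begin{enumerate}
\item $K^{-1}\sum_{S\ne\emptyset}(\E\,\partial_Sg)^2\le\var[g]\le K\sum_{S\ne\emptyset}(\E\,\partial_Sg)^2$.
\item $\sum_{S\ne\emptyset}\var[\partial_Sg]\le K\,\var[g]$.
\item $\Lp gp\le Kp^{t/2}\Lp g2$ for all $p\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\|\cdot\|$ for the $L^2$-norm, and let $\cE(g)=\sum_i\|\partial_ig\|^2$. Fact~\ref{fact:lsi} with $p=2$ says that $\var[g]=O(\cE(g))$. We first prove the converse,
\begin{equation}\label{eq:reverse}
\cE(g)=O(\var[g]),
\end{equation}
by induction on the degree of $g$. It is trivial for constants.

Let $m_i=\tanh(\partial_if_\theta)$, $\xi_i=x_i-m_i$ and $s_i=1-m_i^2$. Note that $s_i\in[2/5,1]$. If $v$ does not depend on $x_i$, then conditioning on the other variables shows that every function $\phi$ satisfies
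\begin{equation}\label{eq:parts}
\E[\phi\,\xi_iv]=\E[s_iv\,\partial_i\phi].
\end{equation}
Put $g_i=\partial_ig$, $g_{ij}=\partial_i\partial_jg$ and $\Psi=\sum_i\xi_ig_i$. By~\eqref{eq:parts}, $\E\Psi=0$ and $\E[g\Psi]\ge\frac25\cE(g)$. By Cauchy--Schwarz, it thus suffices to show that $\E[\Psi^2]=O(\cE(g))$.

Let $v^{(j)}$ denote $v$ evaluated with $x_j$ flipped. A flip changes probabilities by a factor of at most $e^2$, so $\|v^{(j)}\|\le e\|v\|$. The product rule on the cube is $\partial_j(\phi v)=\phi\,\partial_jv+(\partial_j\phi)v^{(j)}$. Since $\tanh$ and $1-\tanh^2$ are $1$-Lipschitz, $|\partial_jm_i|$ and $|\partial_js_i|$ are at most $B_{ij}$. Using~\eqref{eq:parts} twice, we obtain
\begin{align*}
\E[\Psi^2]&=\sum_j\E[s_jg_j\,\partial_j\Psi]
=\sum_j\E[s_jg_j^2]+\sum_{i\ne j}\E\Big[s_jg_j\big(\xi_ig_{ij}-(\partial_jm_i)g_i^{(j)}\big)\Big]\\
&=\sum_j\E[s_jg_j^2]+\sum_{i\ne j}\E\Big[s_ig_{ij}\big(s_jg_{ij}+(\partial_is_j)g_j^{(i)}\big)-s_jg_j(\partial_jm_i)g_i^{(j)}\Big]\\
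&\le\cE(g)+\sum_{i\ne j}\Big(\|g_{ij}\|^2+eB_{ij}\|g_{ij}\|\|g_j\|+eB_{ij}\|g_i\|\|g_j\|\Big).
\end{align*}
The rows and columns of $B$ sum to at most $1$, so the right side is $O(\cE(g)+\sum_j\cE(g_j))$. By the induction hypothesis, $\sum_j\cE(g_j)=O(\sum_j\var[g_j])=O(\cE(g))$. This proves~\eqref{eq:reverse}.

We now know that $\var[g]=\Theta(\cE(g))$. Apply this to $\partial_Sg$ and sum over all $S$ of size $r$. With $V_r=\sum_{|S|=r}\var[\partial_Sg]$, we get
\[
V_r=\Theta\Big(V_{r+1}+\sum_{|S|=r+1}(\E\,\partial_Sg)^2\Big)\qquad(0\le r<t).
\]
Since $V_0=\var[g]$ and $V_t=0$, the first two items follow.

For the third item, we show by induction that $\Lp gp=O(p^{r/2})\|g\|$ when $g$ has degree $r$. Fact~\ref{fact:lsi}, Minkowski's inequality and the induction hypothesis give
\[
\Lp{g-\E g}p\le O(\sqrt p)\Big(\sum_i\Lp{g_i}p^2\Big)^{1/2}\le O(p^{r/2})\sqrt{\cE(g)},
\]
and~\eqref{eq:reverse} completes the step.
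\end{proof}

\section{A Matching Robust Learning Algorithm}\label{sec:upper}

We now prove Theorem~\ref{thm:upper}. Throughout, $\eps$ is below a sufficiently small constant, and $\mu$ and $\Sigma$ are the mean and covariance of $T$ under $P_{\theta^*}$.

\subsection{The Algorithm and Its Analysis}

We measure errors in a norm that takes both the variance and the $\ell_1$-norm of a direction into account. Let $\gamma=\eps^2/R^2$. For $G\succeq0$, define
\[
\cN(G)=\langle\Sigma,G\rangle+\gamma\|G\|_1,\qquad |v|_G=(v^TGv)^{1/2},
\]
and let $\cG=\{G\succeq0:\cN(G)\le1\}$. For a vector $v$ and a symmetric matrix $V$, put
\[
\|v\|_*=\max_{G\in\cG}|v|_G,\qquad \|V\|_*=\max_{G\in\cG}|\langle V,G\rangle| .
\]
A statement \emph{at level $r$} refers to the coordinates $S$ with $|S|\le r$, and all vectors and matrices are restricted accordingly. The algorithm does not know $\cN$, so it works with an approximation. With $K$ as in Theorem~\ref{thm:var}, we call $A\succeq0$ a \emph{proxy} if
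\[
\cN(G)/(4K)\le\langle A,G\rangle+\gamma\|G\|_1\le4K\,\cN(G)\qquad\text{for all }G\succeq0 .
\]

Proxies are built from estimates of lower moments. Given $m=(m_S)_{1\le|S|<r}$, let $m[\cdot]$ be the linear functional on polynomials of degree less than $r$ with $m[1]=1$ and $m[x_S]=m_S$. We identify a polynomial $g$ of degree at most $r$ and without constant term with its coefficient vector, and define $A_r(m)\succeq0$ by
\[
g^TA_r(m)\,g=\sum_{S\ne\emptyset}m[\partial_Sg]^2 .
\]
For $r=1$, the vector $m$ is empty and $A_1(m)=I$.

Let $\Lambda=\log^t(1/\eps)$. The analysis rests on three lemmas, which we prove in Section~\ref{ssec:steps}.

\begin{lemma}[Mean Estimation]\label{lem:mean}
There is a deterministic polynomial-time procedure $\mathrm{Mean}_r(A,\wh\Sigma)$ with the following property. For some $N$ as in Theorem~\ref{thm:upper}, with probability at least $0.995$ over $N$ corrupted samples, simultaneously for all levels $r$, all proxies $A$ and all symmetric $\wh\Sigma$, its output $m$ has entries in $[-1,1]$ and satisfies
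\[
\|m-\mu\|_*^2=O\big(\eps\|\wh\Sigma-\Sigma\|_*+\eps^2\Lambda\big).
\]
\end{lemma}

\begin{lemma}[Raising the Level]\label{lem:proxy}
If $r=1$, or if $\|m-\mu\|_*^2=O(\eps)$ at level $r-1$, then $A_r(m)$ is a proxy at level $r$.
\end{lemma}

\begin{lemma}[Fitting a Model]\label{lem:fit}
Suppose that $\|m-\mu\|_*\le\rho$ at level $t$, where $\rho\ge\eps$ and $\rho$ is below a sufficiently small constant. Then $\wh\theta=\mathrm{MLE}(m)$ satisfies $\dkl(P_{\theta^*},P_{\wh\theta})=O(\rho^2)$ and $\|\cov_{P_{\wh\theta}}[T]-\Sigma\|_*=O(\rho)$.
\end{lemma}

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{$\eps$, $M$, and $N$ samples from an $\eps$-corruption of $P_{\theta^*}$.}
\Output{$\wh\theta\in\Omega_t(M)$.}
Let $m$ be the empty vector\;
\For{$r=1$ \KwTo $t$}{
$A\gets A_r(m)$\;
$m\gets\mathrm{Mean}_r(A,0)$\;
}
\For{$O(\log\log(1/\eps))$ rounds}{
$\wh\theta\gets\mathrm{MLE}(m)$\;
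Use Glauber dynamics to compute $\wh\Sigma$ within $\gamma\eps$ of $\cov_{P_{\wh\theta}}[T]$ in each entry\;
$m\gets\mathrm{Mean}_t(A,\wh\Sigma)$\;
}
\Return{$\mathrm{MLE}(m)$}\;
\caption{Robust learning of order-$t$ Markov random fields}\label{alg:main}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We run Algorithm~\ref{alg:main}, with a total failure probability of at most $0.005$ for its randomized subroutines. Assume that they succeed and that the event of Lemma~\ref{lem:mean} holds.

By definition, $\|\Sigma\|_*\le1$. Hence Lemmas~\ref{lem:proxy} and~\ref{lem:mean} show inductively that, after round $r$ of the first loop, $A$ is a proxy and $\|m-\mu\|_*^2=O(\eps)$ at level $r$.

Consider a round of the second loop that starts with $\|m-\mu\|_*\le\rho$, where $\eps\le\rho\le O(\sqrt\eps)$. Every $G\in\cG$ has $\|G\|_1\le1/\gamma$, so Lemma~\ref{lem:fit} gives $\|\wh\Sigma-\Sigma\|_*\le O(\rho)+\eps=O(\rho)$. By Lemma~\ref{lem:mean}, the round replaces $\rho$ by $O(\sqrt{\eps\rho+\eps^2\Lambda})$. The ratio $z=\rho/(\eps\sqrt\Lambda)$ is therefore replaced by $O(\sqrt{z+1})$, and it is $O(1)$ after $O(\log\log(1/\eps))$ rounds. A last application of Lemma~\ref{lem:fit}, followed by Pinsker's inequality, gives $\dtv(P_{\wh\theta},P_{\theta^*})=O(\eps\sqrt\Lambda)$. Each step takes time $\poly(d^t,1/\eps)$.
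\end{proof}

\subsection{Implementing the Steps}\label{ssec:steps}

Couple the corrupted samples with i.i.d.\ samples $X_1,\dots,X_N\sim P_{\theta^*}$, independently across indices, so that each pair differs with probability at most $\eps$. Let $\mathcal C$ be the set of indices at which they agree. Let $z_i$ be the value of $T$ on the $i$th observed sample. We consider weights in
\[
\mathcal W=\Big\{w\in\R^N:\ \sum_iw_i=1,\ \ 0\le w_i\le\frac1{(1-2\eps)N}\Big\}.
\]
The sample size enters the analysis only through the following claim.

\begin{claim}\label{clm:stable}
For some $N$ as in Theorem~\ref{thm:upper}, the following holds with probability at least $0.995$. We have $|\mathcal C|\ge(1-2\eps)N$, and for all $w\in\mathcal W$ and $G\in\cG$,
\begin{equation}\label{eq:stable}
\Big|\sum_{i\in\mathcal C}w_i(z_i-\mu)\Big|_G=O(\eps\sqrt\Lambda),\qquad
\Big|\sum_{i\in\mathcal C}w_i|z_i-\mu|_G^2-\langle\Sigma,G\rangle\Big|=O(\eps\Lambda).
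\end{equation}
\end{claim}

\begin{proof}
The bound on $|\mathcal C|$ follows from the Chernoff bound. Let $q_G(x)=|T(x)-\mu|_G^2$ and $\mathcal F=\{q_G:G\in\cG\}$. We bound $\mathcal R_N(\mathcal F)$ in two ways.

First, $\|G\|_1\le1/\gamma$ on $\cG$. By Fact~\ref{fact:rad}, $\mathcal R_N(\mathcal F)=O(\gamma^{-1}\sqrt{\log(d)/N})$. This is $O(\eps)$ when $N\ge R^4\log(d)/\eps^6$.

Second, $\Sigma$ is invertible because $P_{\theta^*}$ has full support. Put $Y_i=\Sigma^{-1/2}(T(X_i)-\mu)$. Since $\Sigma^{1/2}G\Sigma^{1/2}$ has trace at most $1$, we have $\mathcal R_N(\mathcal F)\le\E\|\frac1N\sum_i\sigma_iY_iY_i^T\|_2$. By Theorem~\ref{thm:var} and Minkowski's inequality, any sum $q$ of squares of polynomials of degree at most $t$ satisfies
\begin{equation}\label{eq:sos}
\Lp qp\le C_1p^t\,\E q\qquad(p\ge1)
\end{equation}
for a constant $C_1$. We apply this to $\|Y_i\|_2^2$ and to $\langle v,Y_i\rangle^2$ for unit vectors $v$. With $p=2$ and Cauchy--Schwarz, it gives $\|\E[(Y_iY_i^T)^2]\|_2=O(D)$. With $p=\log N$, it gives $(\E\max_i\|Y_i\|_2^4)^{1/2}=O(D\log^tN)$. By Fact~\ref{fact:matrix}, $\mathcal R_N(\mathcal F)=O(\eps)$ for some $N=\wt O(D/\eps^2)$.

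Take the smaller of these two sample sizes, and let $\bar\mu=\frac1N\sum_iT(X_i)$. Then
\[
\E\|\bar\mu-\mu\|_*^2\le\min\big\{\gamma^{-1}\E\|\bar\mu-\mu\|_\infty^2,\ D/N\big\}=O(\eps^2).
\]
Put $b=eC_1\Lambda$ and $p=\log(1/\eps)$. For $G\in\cG$, inequality~\eqref{eq:sos} gives $\E(q_G-b)_+\le\E[q_G^p]/b^{p-1}\le b\eps$. By Fact~\ref{fact:rad} and Markov's inequality, with probability at least $0.999$, every $G\in\cG$ satisfies
\[
|\bar\mu-\mu|_G=O(\eps),\quad
\Big|\frac1N\sum_iq_G(X_i)-\langle\Sigma,G\rangle\Big|=O(\eps),\quad
\frac1N\sum_i(q_G(X_i)-b)_+=O(\eps\Lambda).
\]

Given $w\in\mathcal W$, let $\alpha_i=w_i\mathbb I[i\in\mathcal C]-1/N$. Then $|\alpha_i|\le1/N$ and $\sum_i|\alpha_i|=O(\eps)$. Since $q_G\le b+(q_G-b)_+$, we get $\sum_i|\alpha_i|q_G(X_i)=O(\eps\Lambda)$. This proves the second bound in~\eqref{eq:stable}. By Cauchy--Schwarz it also gives $|\sum_i\alpha_i(T(X_i)-\mu)|_G=O(\eps\sqrt\Lambda)$, which proves the first.
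\end{proof}

\noindent Padding $G$ with zeros shows that~\eqref{eq:stable} then holds at every level.

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
We repeatedly reweight the samples around the current estimate, using a variant of the program of~\cite{CDG19}. Start from $\nu=0$. Find $w\in\mathcal W$ that minimizes, up to additive error $\eps$,
\begin{equation}\label{eq:program}
\max\Big\{\sum_iw_i|z_i-\nu|_G^2-\langle\wh\Sigma,G\rangle\ :\ G\succeq0,\ \langle A,G\rangle+\gamma\|G\|_1\le1\Big\}.
\end{equation}
Then replace $\nu$ by $\nu'=\sum_iw_iz_i$ and repeat. The objective is convex in $w$ and is evaluated by a semidefinite program, so each step takes polynomial time. Since $A$ is a proxy, \eqref{eq:program} is within a factor $4K$ of the same maximum taken over $\cG$.

Assume the event of Claim~\ref{clm:stable}. Let $\tau=\|\wh\Sigma-\Sigma\|_*$, $\rho=\|\nu-\mu\|_*$ and $\rho'=\|\nu'-\mu\|_*$. Every $w\in\mathcal W$ satisfies
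\begin{equation}\label{eq:center}
\sum_iw_i|z_i-\nu|_G^2=\sum_iw_i|z_i-\mu|_G^2+2\Big(\sum_iw_iz_i-\mu\Big)^TG(\mu-\nu)+|\mu-\nu|_G^2 .
\end{equation}
By~\eqref{eq:stable} and~\eqref{eq:center}, the uniform weights on $\mathcal C$ have objective value $O(\tau+\eps\Lambda+\rho^2)$. So do the computed weights. For the computed weights and any $G\in\cG$, identity~\eqref{eq:center} then gives
\[
\sum_iw_i|z_i-\mu|_G^2\le\langle\Sigma,G\rangle+O(\tau+\eps\Lambda+\rho^2+\rho\rho').
\]
By~\eqref{eq:stable}, the indices in $\mathcal C$ contribute at least $\langle\Sigma,G\rangle-O(\eps\Lambda)$ to the left side. The other indices have total weight $O(\eps)$. Cauchy--Schwarz therefore gives
\[
\Big|\sum_{i\notin\mathcal C}w_i(z_i-\mu)\Big|_G^2\le O(\eps)\,(\tau+\eps\Lambda+\rho^2+\rho\rho').
\]
We combine this with the first bound in~\eqref{eq:stable} and maximize over $G$. For small $\eps$, the result is $(\rho')^2\le O(\eps\tau+\eps^2\Lambda)+\rho^2/2$. Initially $\rho^2\le1/\gamma$, so $O(\log(1/(\gamma\eps)))$ steps suffice. The output is an average of the $z_i$, so its entries lie in $[-1,1]$.
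\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proxy}]
Let $A=A_r(m)$ and $A^*=A_r(\mu)$. By Theorem~\ref{thm:var}, $K^{-1}A^*\preceq\Sigma\preceq KA^*$. This settles the case $r=1$, where $A=A^*$.

For $r>1$, let $v=m-\mu$ at level $r-1$. Let $J_S$ be the matrix that maps the coefficients of $g$ to the nonconstant coefficients of $\partial_Sg$. Then $m[\partial_Sg]-\mu[\partial_Sg]=v^TJ_Sg$. With $V=\sum_{S\ne\emptyset}J_S^Tvv^TJ_S$, it follows that
\[
A\preceq2A^*+2V\qquad\text{and}\qquad A^*\preceq2A+2V .
\]
Let $G\succeq0$. The second item of Theorem~\ref{thm:var} gives $\sum_{S\ne\emptyset}\langle\Sigma,J_SGJ_S^T\rangle\le K\langle\Sigma,G\rangle$. An entry $G_{I,I'}$ appears in $J_SGJ_S^T$ at most once, and only if $S\subseteq I\cap I'$. Thus $\sum_S\|J_SGJ_S^T\|_1\le2^t\|G\|_1$. Consequently, for small $\eps$,
\[
\langle V,G\rangle\le\|v\|_*^2\sum_{S\ne\emptyset}\cN(J_SGJ_S^T)\le O(\eps)\,\cN(G)\le\frac{\cN(G)}{4K}.
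\]
Write $\wh{\cN}(G)=\langle A,G\rangle+\gamma\|G\|_1$. The two matrix inequalities now give $\wh\cN(G)\le(2K+1)\cN(G)$ and $\cN(G)\le2K\wh\cN(G)+\cN(G)/2$. Hence $A$ is a proxy.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Write $P=P_{\theta^*}$ and $\wh P=P_{\wh\theta}$. Let $v=\wh\theta-\theta^*$, $X=\langle v,T-\mu\rangle$ and $\sigma^2=\E_P[X^2]$. Since $\|v\|_1\le2R$, we have $\cN(vv^T)\le\sigma^2+4\eps^2$. By~\eqref{eq:mle},
\begin{equation}\label{eq:klup}
\dkl(P,\wh P)\le\rho(\sigma+2\eps)+\eps^2\le\rho\sigma+3\rho^2 .
\end{equation}

We next bound the divergence from below. By Theorem~\ref{thm:var}, $\E_P[X^4]=O(\sigma^4)$. H\"older's inequality then gives $\E_P[X_+]=\frac12\E_P|X|=\Omega(\sigma)$. By the Paley--Zygmund inequality, $P(X\ge b\sigma)\ge b$ for some constant $b>0$. Since $\E_PX=0$ and $e^z-1-z\ge0$ for all $z$,
\[
\dkl(P,\wh P)=\log\E_P[e^X]\ge\log\big(1+b(e^{b\sigma}-1-b\sigma)\big)=\Omega(\min\{\sigma,\sigma^2\}).
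\]
For small $\rho$, comparison with~\eqref{eq:klup} forces $\sigma=O(\rho)$. Hence $\dkl(P,\wh P)=O(\rho^2)$.

It follows that $\sum_x\big(P(x)^{1/2}-\wh P(x)^{1/2}\big)^2=O(\rho^2)$. Let $g$ be any polynomial of degree at most $t$. We apply Cauchy--Schwarz, and then Theorem~\ref{thm:var} to both models:
\[
\big|\E_P[g^2]-\E_{\wh P}[g^2]\big|\le O(\rho)\big(\E_P[g^4]+\E_{\wh P}[g^4]\big)^{1/2}\le O(\rho)\big(\E_P[g^2]+\E_{\wh P}[g^2]\big).
\]
So $\E_{\wh P}[g^2]=(1\pm O(\rho))\E_P[g^2]$. Minimizing over the constant term of $g$ gives the same relation for the variances. Therefore $|\langle\cov_{\wh P}[T]-\Sigma,G\rangle|\le O(\rho)\langle\Sigma,G\rangle$ for every $G\succeq0$, which proves the second statement.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:base}}\label{app:base}

For the first item, we use a smoothed version of the minimum distance estimator of~\cite{Yat85}. Given $\theta,\theta'\in\Omega_t(M)$, let $g=\log(P_\theta/P_{\theta'})$. Since $|\log Z|\le R$ on $\Omega_t(M)$, this is a polynomial of degree at most $t$ whose coefficients have $\ell_1$-norm at most $4R$. Define the test $\psi=\min\{1,g_+/\eps\}$. It differs from $\mathbb I[g>0]$ only where $0<g<\eps$, and there $P_\theta-P_{\theta'}\le\eps P_\theta$. Hence
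\begin{equation}\label{eq:test}
\E_{P_\theta}\psi-\E_{P_{\theta'}}\psi\ge\dtv(P_\theta,P_{\theta'})-\eps .
\end{equation}
By Fact~\ref{fact:rad} and Markov's inequality, with probability at least $99/100$, the empirical means of all these tests are within $O((R/\eps)\sqrt{\log(d)/N})\le\eps$ of their means under the corrupted distribution. They are then within $2\eps$ of their means under $P_{\theta^*}$. The estimator outputs any $\wh\theta\in\Omega_t(M)$ that matches all the empirical means to within $2\eps$. Applying~\eqref{eq:test} to $\wh\theta$ and $\theta^*$ bounds its error by $5\eps$.

The second item is the standard guarantee for $\ell_1$-bounded maximum likelihood; compare~\cite{DPS04}. By Hoeffding's inequality, with probability at least $0.995$ the empirical mean $m$ of $T$ is within $\eps^2/R$ of the true mean in every coordinate. Then~\eqref{eq:mle} gives $\dkl(P_{\theta^*},P_{\mathrm{MLE}(m)})\le3\eps^2$, and Pinsker's inequality bounds the error by $2\eps$. \qed

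\section{Low-Degree Tests}\label{app:ld}

\begin{proposition}
Take the parameters of Theorem~\ref{thm:lower}, with $N\le cN_0/\ell^4$, and draw $\theta$ as in Section~\ref{ssec:instances}. Every polynomial $\phi$ of degree at most $\ell$ in $N$ samples satisfies
\[
\big|\E_\theta\E_{F_\theta^{\otimes N}}[\phi]-\E_{U^{\otimes N}}[\phi]\big|\le\tfrac1{10}\,\var_{U^{\otimes N}}[\phi]^{1/2}.
\]
\end{proposition}

\begin{proof}
We use the expansion from~\cite{BBH21}. The density of $\E_\theta F_\theta^{\otimes N}$ with respect to $U^{\otimes N}$ is $\sum_{I\subseteq[N]}\E_\theta\prod_{i\in I}L_\theta(x^{(i)})$. The summands are orthogonal, and the one indexed by $I$ has squared norm $\E[\chi^{|I|}]$. Those with $|I|>\ell$ are orthogonal to $\phi$. Since $N\Lp\chi\ell\le1/200$, those with $1\le|I|\le\ell$ have total squared norm at most $\sum_{j\ge1}200^{-j}<1/100$. The claim follows from Cauchy--Schwarz.
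\end{proof}

\end{document}
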